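# The Minimax Regret of Budgeted Improving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted improving bandit, an agent plays $K$ arms for $T$ rounds and may retrain at most $M$ times. A retraining at time $t$ scales the variance of the noise, or of an observation bias, by $t^{-\alpha}$. Tullii, Merlis and Perchet identified the optimal exponent of $T$ and left the dependence on $K$ and $M$ open. For their Improvable Arms model, we determine the minimax regret up to universal constants, simultaneously in all six parameters. The answer shows that random retraining times can beat every fixed schedule by an unbounded factor, and that the regret can grow like the iterated logarithm of $T$. For their Decreasing Biases model, we determine the minimax regret in all parameters up to a factor $\log^2T$.

## 1 Introduction

A deployed learning system can be retrained only a limited number of times. An early update is useful for longer, while a late one draws on more data. Tullii et al. [2025] formalized this choice as the Budgeted Improving Bandit (BIB). In their first model, each retraining lowers the noise and adds an unknown amount, at most $\bar c$, to every arm. With $\beta=1+\alpha+\dots+\alpha^M$, their Theorem 1 bounds the regret by

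$$\tilde{\mathcal O}\Big(K^{p}M^{1+1/\beta}\max\big\{T^{1/(2\beta)},\ \bar c\,T^{1/(2+\alpha)}\big\}\Big),\qquad p>3/2 .$$

Their lower bound has the same exponents of $T$, but its prefactor is $(\sqrt K/(M+1))^{2/(2+\alpha)}$. The gap is polynomial in $K$ and in $M$, and they ask for the optimal dependence on both. We answer this question for each of their two models.

### 1.1 Outline and contributions

- **BIB with Improvable Arms (BIB-IA).** For initial noise level $\sigma$, the minimax regret equals, up to universal constants,
$$KL+\frac{\sigma\sqrt K\,T^{1/(2\beta)}}{G}+\min\Big\{(\bar c^{\alpha}\sigma^2KT)^{\frac1{2+\alpha}},\ \sigma\sqrt{\frac{KT}{M^\alpha}}\Big\}+\min\big\{M,\ \bar c\sqrt{KM}\big\}.$$
Here $L$ is an iterated logarithm and $G\ge1$ is the gain from randomizing the retraining times. Both are explicit.

- **BIB with Decreasing Biases (BIB-DB).** Let $\kappa=\sum_{k=0}^M(\alpha/2)^k$, and let $\sigma$ and $\phi$ be the levels of the bias and the noise. Up to a factor $\log^2T$, the minimax regret is
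$$K+\phi\sqrt{KT}+\sigma T^{1/\kappa}/\sqrt M+\sigma\sqrt{KT^{1-\alpha}}.$$
The previous upper bound was $\tilde{\mathcal O}\big(MK(\sigma T^{1/\kappa}+\phi\sqrt{KT})\big)$.

Both lower bounds allow retraining times that are randomized and depend on the data. Section 2 defines the models, and Sections 3 and 4 give the algorithms and results. All proofs are in Appendices A and B.

### 1.2 Related Work

To our knowledge, the bounds of Tullii et al. [2025] are the best available for these models. We start from their grid of retraining times and their split of the regret into a delay term and an arm term. Roychowdhury et al. [2025] study arms of variance $\sigma^2/t$, with best-arm identification as the goal.

Similar grids arise in batched bandits [Perchet et al., 2016]. Comparing an adaptive grid with deterministic thresholds is an idea of Gao et al. [2019]. Used alone it loses factors of $M$, so we add a new bound on expected stopping times and an averaging argument over scales. Our iterated-logarithm lower bound uses a change of measure in the style of Lai and Robbins [1985].

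Our algorithm borrows several tools. The index is a variant of MOSS [Audibert and Bubeck, 2009], analyzed by the method of mixtures [Robbins, 1970]. Lattimore [2018] gives another index whose guarantee depends on the number of competitive arms. Drawing a reference arm from the previous block is the Doubler reduction of Ailon et al. [2014]. Tournaments with matches of growing length go back to Feige et al. [1994], and successive elimination to Even-Dar et al. [2006]. Randomization is a known way to cancel a shift shared by all arms [Krishnamurthy et al., 2018]; see also Zierahn et al. [2026] for identification under such shifts.

## 2 Setting

The agent knows $2\le K\le T$, $1\le M\le T$, $\alpha\in[0,1]$, $\sigma,\phi\in(0,1]$ and $\bar c\ge0$. The means $\mu\in[0,1]^K$ are unknown. Thus the unit of reward is a common bound on the gaps $\Delta_i=\max_k\mu(k)-\mu(i)$ and on the noise levels.

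Before each round $t$ the agent may retrain once, up to $M$ times in total. She then plays an arm $i_t$. Let $t_j$ be the time of the $j$-th retraining, with $t_j=T+1$ if it never occurs. Let $\ell(t)$ be the latest retraining time not exceeding $t$, with $\ell(t)=1$ if there is none.

**BIB-IA.** The agent observes

$$r_t=\mu(i_t)+\sum_{j:\,t_j\le t}c_j+\eta_t .$$

The increments $c_j\in[0,\bar c]$ are fixed and unknown. Given the past and the decisions for round $t$, the noise $\eta_t$ is $\sigma\ell(t)^{-\alpha/2}$-subgaussian. The benchmark plays the best arm and retrains at times $1,\dots,M$, so the regret is

$$\mathcal R_T=\sum_{t=1}^T\Delta_{i_t}+\sum_{j=1}^Mc_j(t_j-j).$$

**BIB-DB.** After $j$ retrainings the agent observes $\mu(i_t)+\varepsilon_t+\xi_j(i_t)$. The noise $\varepsilon_t$ is conditionally $\phi$-subgaussian. The bias vector $\xi_j$ is drawn at the $j$-th retraining, and each coordinate is conditionally $\sigma t_j^{-\alpha/2}$-subgaussian, with $t_0=1$. The regret is $\mathcal R_T=\sum_t\Delta_{i_t}$.

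We do not assume bounded rewards. As in Tullii et al. [2025], the lower bounds use Gaussian observations.

**Notations.** A variable $\zeta$ is $v$-subgaussian if $\mathbb Ee^{x\zeta}\le e^{x^2v^2/2}$ for all $x$. The letter $C$ denotes universal constants, and $\lesssim,\gtrsim$ hide only such constants. We write $\exp^{\circ k}$ for the $k$-fold iterate of $\exp$, and $\mathbf e_k$ for the $k$-th basis vector. We set $0^0=1$ and $\sup\emptyset=0$.

## 3 Budgeted Improving Bandits with Improvable Arms (BIB-IA)

Let $\beta_j=\sum_{k=0}^{j-1}\alpha^k$ and $\beta=\beta_{M+1}$. Define

$$g=\frac{\log T}\beta,\qquad d=\alpha^{M+1}g,\qquad G=\max\{1,\min\{\beta,d\}\},$$

$$L=\min\{k\ge1:\ \exp^{\circ k}(K/\sigma^2)\ge T\}.$$

The rate is $R=R_1+R_2+R_3+R_4$, where

$$R_1=KL,\qquad R_2=\frac{\sigma\sqrt K\,e^{g/2}}G,$$

$$R_3=\min\Big\{(\bar c^\alpha\sigma^2KT)^{\frac1{2+\alpha}},\ \sigma\sqrt{KT/M^\alpha}\Big\},\qquad R_4=\min\{M,\ \bar c\sqrt{KM}\}.$$

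**Retraining times.** We first choose target times $u_j=e^{x_j}$ for $0\le j\le M+1$. If $G<20$, take $x_j=g\beta_j$. Otherwise, put

$$\Gamma=\lfloor G/20\rfloor,\qquad h_j=\min\{j,M+1-j,\Gamma\},\qquad w_j=\min\{j+1,M+1-j,\Gamma\},$$

and $\gamma=\frac2\beta\sum_{j=0}^M\alpha^{M-j}\log(\Gamma/w_j)$. Draw one uniform variable $U\in[0,1]$ and set

$$\bar x_0=0,\qquad \bar x_{j+1}=\alpha\bar x_j+g+\gamma-2\log(\Gamma/w_j),\qquad x_j=\bar x_j+Uh_j .$$

Write $u(t)=\max\{u_j:\ j\le M,\ u_j\le t\}$.

**Lemma 1.** *We have $1=u_0\le\dots\le u_{M+1}=T$. Moreover:*

*(a) $u_1\lesssim e^g/G^2$, and $u(t)\ge t^{1/3}$ for $u_1\le t\le T$;*

*(b) for every $P>0$, $\ \mathbb E\sup\{t\in[1,T]:\ t\,u(t)^\alpha\le P\}\lesssim\sqrt P\,e^{g/2}/G$.*

Let $H=\max\{M,R/\bar c\}$, with $H=\infty$ if $\bar c=0$. For $j=1,\dots,M$, round $\min\{u_j,H\}$ down to a number of the form $2^k-1$. Complete the resulting set to size $M$ with the smallest unused positive integers. This is the schedule $\tau$.

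**Duels and blocks.** A *duel* of a challenger $i$ against a reference $a$ plays both arms, in uniformly random order, in two rounds $2s-1$ and $2s$. Its *outcome* is the challenger's reward minus the reference's reward.

Let $n_b=2^bK$, and let $b_0\ge4$ be the least $b$ with $n_b\ge16R$. For $b\ge b_0$ with $2n_b<T$, *block* $b$ consists of the $n_b$ duels in rounds $2n_b+1,\dots,4n_b$. Define the nonincreasing sequence $v_b$ by

$$v_b^2=2\sigma^2\ell(2n_b)^{-\alpha}+\bar c^2\,\mathbb 1\{2n_b<M\}.$$

Let $T_b=M$ if $2n_b<M$, and $T_b=T$ otherwise.

**Lemma 2.** *The schedule satisfies $\sum_jc_j(t_j-j)\le2R$. In block $b$, the outcome of a duel is $\mu(i)-\mu(a)$ plus conditionally $v_b$-subgaussian noise, and*

$$v_b^2\le6\sigma^2u(2n_b)^{-\alpha}+\frac{7R^2}{KT_b}.\tag{1}$$

**The routine Index$(S,a,n,v)$.** Put $\epsilon=v\sqrt{K/n}$ and $\psi(x)=\max\{x^{-2/3},x^{-1/3}\}$. Each arm of $S$ first challenges $a$ once. After that, the challenger is the arm $i\in S$ that maximizes

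$$\widehat m_i+11\,\epsilon\,\psi(KN_i/n),$$

where $N_i$ counts its duels in this call and $\widehat m_i$ is their average outcome.

For the analysis, label the arms so that $0=\Delta_1\le\dots\le\Delta_K$. Call $S$ *$\theta$-faithful* if $|S\cap\{1,\dots,i\}|>i/2$ whenever $\Delta_i\le\theta$. The set of all arms is $\infty$-faithful.

**Lemma 3.** *There is a function $F\ge0$, depending only on $\mu$, such that*

$$\sum_{k\in\mathbb Z}\ \sup_{2^k\le\epsilon\le2^{k+1}}F(\epsilon)\le C\tag{2}$$

*and the following holds. Run Index for at most $n$ duels with $v$-subgaussian noise, on a $\theta$-faithful set $S$ with $\theta\ge\epsilon$. Then*

$$\mathbb E\sum_{i\in S}N_i\Delta_i\lesssim n\epsilon F(\epsilon)+\sum_{i\in S}\Delta_i+Kv^2/\theta .$$

By (2), no instance is hard at many scales at once. This lets us restart in every block and still pay only for the worst scale.

**The routine Screen$(v)$.** Trying every arm in every block could cost $K\log T$, so we keep a shortlist. Run a knockout tournament on all arms, with a bye when their number is odd. A match at level $l=0,1,\dots$ is decided by the average of $\lceil(3/2)^l\rceil$ duels. Then let each other arm challenge the winner once. The shortlist consists of the winner and all arms whose outcome is at least $-\sqrt v$.

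**Lemma 4.** *With $v$-subgaussian noise and $v\le1$, Screen uses at most $7K$ duels. Its output $S$ satisfies $\mathbb E\sum_{i\in S}\Delta_i\lesssim K\sqrt v$, and is $(\sqrt v/2)$-faithful with probability at least $1-4e^{-1/(16v)}$.*

**Algorithm 1.** Retrain at the times in $\tau$. Play arbitrarily for $2n_{b_0}$ rounds and pick any reference $a$. Starting from $b=b_0$, repeat the following *era* until round $T$.

1. Set $b^+=\max\{b+1,\lfloor v_b^{-1/2}\rfloor\}$.
2. If $b^+>b+1$, obtain $S$ by running Screen$(v_b)$ at the start of block $b$. Otherwise let $S$ contain all arms.
3. For $b'=b,\dots,b^+-1$, run Index$(S,a,n_{b'},v_{b'})$ for the rest of block $b'$. Then replace $a$ by the challenger of a uniformly random duel of that call.
4. Set $b\leftarrow b^+$.

**Theorem 1.** *On every BIB-IA instance, Algorithm 1 satisfies $\mathbb E\mathcal R_T\le CR$. A variant satisfies $\mathcal R_T\le CR\log^6T$ with probability at least $1-1/T$.*

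*Sketch of proof* (full proof in Appendix A.1). Each era costs $\mathcal O(K)$ in addition to the terms $n\epsilon F(\epsilon)$ of Lemma 3. By Lemma 1(b), blocks of resolution at least $\epsilon$ have expected total length $\mathcal O(R/\epsilon)$. Hence (2) bounds the sum of those terms by $\mathcal O(R)$. The eras lengthen so quickly that there are only $\mathcal O(R/K)$ of them. □

**The four terms.** The term $R_1$ pays for rechecking discarded arms, and $R_2$ for the limited budget. The term $R_3$ balances delay against the final noise level. The term $R_4$ appears because a long run of unknown increments acts as extra noise. Each is necessary.

**Theorem 2.** *For every policy there is a BIB-IA instance with Gaussian noise on which $\mathbb E\mathcal R_T\ge R/C$. If the retraining times are deterministic and fixed in advance, the same holds with $G$ replaced by $1$.*

Three consequences illustrate the result.

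- For fixed $\bar c>0$ and large $T$, the minimax regret has order $(\bar c^\alpha\sigma^2KT)^{1/(2+\alpha)}$, with no factor of $M$.
- For $\alpha=1$, $\bar c=0$ and $M\ge\log T$, it has order $KL$. For fixed $K$ and $\sigma$ this is $\Theta(\log^*T)$.
- For $\alpha=\sigma=1$, $\bar c=0$, $K=2$ and $M=\lceil\sqrt{\log T}\rceil$, every fixed schedule is suboptimal by a factor $\Omega(\sqrt{\log T})$.

**Remark 1.** The bounds of Tullii et al. [2025] should be read with $M$ and $\bar c$ fixed. If $\bar c$ tends to zero, the factor $\bar c$ in their Theorem 1 must become $\bar c^{\alpha/(2+\alpha)}$. At $\alpha=1$ and $\bar c=0$, our Theorem 1 attains the prefactor $(M+1)^{-1}$ for large $T$. The prefactor $(M+1)^{-2/3}$ in their Theorem 2 therefore cannot hold uniformly in $M$.

## 4 Budgeted Improving Bandits with Decreasing Biases (BIB-DB)

Let $\kappa_j=\sum_{k=0}^{j-1}(\alpha/2)^k$, $\kappa=\kappa_{M+1}$ and $\lambda=T^{1/\kappa}$. The rate is

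$$D=K+\phi\sqrt{KT}+\frac{\sigma\lambda}{\sqrt M}+\sigma\sqrt{KT^{1-\alpha}}.$$

For $b\ge0$ with $n_b=2^bK<T$, *phase* $b$ consists of rounds $n_b+1,\dots,2n_b$. There are $B\le\log_2T$ phases.

**Algorithm 2.** Play arbitrarily for $K$ rounds, and declare all arms active. In each phase, play the active arms in round-robin order. At its end, remove the arms whose average in that phase is more than $2C_0D\log T/n_b$ below the best average. Here $C_0$ is a large universal constant. Retrain as follows.

- If $M<B$, then for each $j=1,\dots,M$ retrain at the start of the first phase with $n_b\ge\lambda^{\kappa_j}$. Coinciding requests count once.
- If $M\ge B$, let $m=\lfloor M/B\rfloor$. Retrain at the start of each phase $b$, and then every $\lceil n_b/m\rceil$ rounds within it.

**Theorem 3.** *On every BIB-DB instance, Algorithm 2 satisfies $\mathcal R_T\le CD\log^2T$ with probability at least $1-1/T$. The same bound holds in expectation.*

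*Sketch of proof* (full proof in Appendix B.1). The bias limits the accuracy of all arms at once, so its cost is paid per round and does not multiply by $K$. Spare retrainings supply fresh biases, and averaging them gives the factor $M^{-1/2}$. □

**Theorem 4.** *For every policy there is a BIB-DB instance on which $\mathbb E\mathcal R_T\ge D/C$.*

## 5 Conclusion

We have determined the minimax regret of BIB-IA up to universal constants, and that of BIB-DB up to a factor $\log^2T$. The exact logarithms for BIB-DB remain open. Our algorithms use the value of $\alpha$, and we have not addressed the cost of not knowing it.

## A BIB-IA Model

### A.1 Proof of Theorem 1

Lemma 2 bounds the delay term, so we bound $\sum_t\Delta_{i_t}$. We let the last block run to completion, which can only increase this sum. Put $\epsilon_b=v_b\sqrt{K/n_b}$, and let $\mathcal N$ be the number of eras. Both are determined by $\tau$.

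**Step 1: regret given the schedule.** Condition on $\tau$. Let $V_b$ be the expected total gap of the challengers of Index in block $b$. That call has at least $n_b-7K\ge n_b/2$ duels. The next reference therefore has expected gap at most $2V_b/n_b$, and it costs at most $4V_b$. The initial rounds and the first reference cost at most $3n_{b_0}\le96R$. Screening costs at most $14K$ per era.

In an era of one block, Lemma 3 with $\theta=\infty$ gives $V_b\lesssim n_b\epsilon_bF(\epsilon_b)+K$.

Consider a longer era starting at $b$, and put $y=v_b^{-1/2}\ge b^+$. It has at most $y$ blocks and at most $2^yK$ duels. Take $\theta=\sqrt{v_b}/2$. By Lemma 4, the event that $S$ is not $\theta$-faithful contributes at most $4K2^ye^{-y^2/16}\lesssim K$.

Otherwise Lemma 3 applies to each block $b'$ of the era, because $\epsilon_{b'}\le v_b/4\le\theta$. Its last two terms have expectation $\lesssim K\sqrt{v_b}=K/y$, so they total $\mathcal O(K)$ over the era. Hence

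$$\mathbb E\Big[\sum_t\Delta_{i_t}\,\Big|\,\tau\Big]\lesssim R+K\mathcal N+\sum_bn_b\epsilon_bF(\epsilon_b).\tag{3}$$

**Step 2: summing over scales.** By (1) and $n_b\le T_b$,

$$\epsilon_b^2\le\frac{6\sigma^2K}{n_b\,u(2n_b)^\alpha}+\frac{7R^2}{n_b^2}.\tag{4}$$

So $\epsilon_b\ge\epsilon$ implies either $n_b\le4R/\epsilon$ or $2n_b\,u(2n_b)^\alpha\le24\sigma^2K/\epsilon^2$. The $n_b$ grow geometrically, and Lemma 1(b) gives

$$\mathbb E\sum_bn_b\mathbb 1\{\epsilon_b\ge\epsilon\}\lesssim R/\epsilon .$$

Group the blocks by the dyadic interval containing $\epsilon_b$ and apply (2). The last sum in (3) then has expectation $\lesssim R$.

**Step 3: counting eras.** Put $r=R/K\ge L$, and call the first block of an era a *start*. For any $X>0$, at most $C+2\log_2r$ starts satisfy

$$2^b\le r^2X\quad\text{and}\quad v_b^{-2}\gtrsim\min\{X,\sqrt X\}.\tag{5}$$

This is immediate if $X\le1$. If $X>1$, then after the first such start all later starts have $b\ge X^{1/8}/C-1\ge\log_2X-C$. On the other hand, (5) requires $b\le\log_2X+2\log_2r$.

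The starts with $v_b^2\le14R^2/(KT_b)$ satisfy (5) with $X=KT_b/R^2$, which takes at most two values. By (1), every other start has $v_b^{-2}\ge u(2n_b)^\alpha/(12\sigma^2)$. These fall into three classes.

*Class 1: $2n_b<u_1$.* Lemma 1(a) gives $2^b\lesssim r^2/\sigma^2$. So (5) holds with $X=C/\sigma^2$.

*Class 2: $2n_b\ge u_1$ and $\alpha\le1/2$.* Here $G\le\beta\le1+2\alpha\le2$. Thus $u_1=e^g\le4R^2/(\sigma^2K)$ and $T\le u_1^{1+2\alpha}$. It follows that $X=KT/R^2\le4(u_1^\alpha/\sigma^2)^2$, and (5) holds with this $X$.

*Class 3: $2n_b\ge u_1$ and $\alpha>1/2$.* Put $z_b=\log(n_b/\sigma^2)$. Lemma 1(a) gives $v_b^{-1/2}\ge e^{z_b/24}/2$. Every later start $b'$ therefore satisfies

$$z_{b'}\ge b'\log2\ge f(z_b),\qquad f(z)=\big(e^{z/24}/2-1\big)\log2 .$$

For $z$ above a universal constant, $f(z)\ge z$ and $f(f(z))\ge e^z$. All but $C$ starts have $z_b$ above that constant, and always $z_b\ge\log(K/\sigma^2)$. So within $C+2L$ starts of this class we reach $z_b\ge T$. No start can follow, since it would have $b'\log2\ge T$.

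Altogether $\mathcal N\lesssim L+\log r\lesssim r$. With (3), this proves the bound in expectation.

**Step 4: the high-probability variant.** Use $x_j=g\beta_j$, never screen, and take the most frequent challenger as the next reference. Then $t\le e^gu(t)^\alpha$ for $t\le T$, so (4) gives $n_b\epsilon_b\lesssim GR\lesssim R\log T$.

We use the variables $Y_i$ from the proof of Lemma 3. With probability at least $1-1/T$, they are at most $Y=3\log T$ for all arms and blocks. By (10) below, each arm then satisfies $\Delta_i\le2\epsilon_bY^4$ or $(N_i-1)\Delta_i\lesssim Y^3n_b\epsilon_b/K$.

So the challengers of block $b$ cost $\lesssim K+n_b\epsilon_bY^4$. The most frequent one has $N_i-1\ge n_b/(2K)$, so its gap is $\lesssim\epsilon_bY^4$. Summing over at most $\log_2T$ blocks finishes the proof. □

### A.2 Proof of Theorem 2

Let the noise be Gaussian with variance $\sigma^2\ell(t)^{-\alpha}$. Fix a policy and let $\mathcal R$ be its worst-case expected regret. We show that $\mathcal R\gtrsim R_i$ for each $i$.

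**Step 1: the term $R_1$.** Take all $c_j=0$. Under $\mu=0$, some arm $k$ is unplayed in the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. This event has the same probability under $\mu=\mathbf e_k$. Hence $\mathcal R\ge K/6$.

Put $m=\lfloor8\mathcal R/K\rfloor+1$, $a_0=\lceil mK/\sigma^2\rceil$ and $a_{l+1}=\lfloor\exp^{\circ3}(a_l)\rfloor$. Suppose that $a_m\le T$. Let $\mathbb P$ be the law under $\mu=\mathbf e_1/2$. Fix $k\ne1$ and $l<m$, and let $E$ be the event that arm $k$ is unplayed in $(a_l,a_{l+1}]$.

Let $\mathbb Q$ be the law obtained by raising the mean of arm $k$ to $1$ during the first $a_l$ rounds only. Then $\mathrm{KL}(\mathbb P,\mathbb Q)\le a_l^2/(2\sigma^2)\le a_l^3/2$. Data processing gives $\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$.

If $\mathbb P(E)\ge1/2$, it follows that $\mathbb Q(E)\ge e^{-a_l^3}/4$. The event $E$ has probability $\mathbb Q(E)$ under $\mu=\mathbf e_1/2+\mathbf e_k$ as well. The regret on that instance is then at least

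$$(a_{l+1}-a_l)e^{-a_l^3}/8>a_l/8\ge\mathcal R,$$

which is impossible. So $\mathbb P(E)<1/2$ for all $k$ and $l$. But then the regret under $\mathbb P$ is at least $m(K-1)/4>\mathcal R$, again a contradiction.

Therefore $T<a_m$. Since $a_0\le2^mK/\sigma^2\le\exp^{\circ m}(K/\sigma^2)$, we obtain $L\le4m\lesssim\mathcal R/K$.

The next three steps use the following lemma. Let $\mathbb E_0$ refer to the instance $\mu\equiv1/2$, $c_j\equiv\bar c$. Let $\Theta_P$ be the number of rounds $t\le T$ with $t\,\ell(t)^\alpha\le P$.

**Lemma 5.** *For some $\rho$ with $1\le\rho\lesssim\mathcal R/(\sigma\sqrt K)$, we have $\mathbb E_0\Theta_P\le\rho\sqrt P$ for all $P>0$.*

**Step 2: the term $R_3$.** If $\bar c=0$, then $R_3$ equals $0$ or $R_2$. Otherwise put $H'=M+2\mathcal R/\bar c$. By Markov's inequality, $t_M\le H'$ with probability at least $1/2$. On that event $\Theta_P=T$ for $P=TH'^{\alpha}$. Lemma 5 gives

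$$\sigma\sqrt{KT}\lesssim\mathcal R\max\{M,\mathcal R/\bar c\}^{\alpha/2},$$

and so $\mathcal R\gtrsim R_3$.

**Step 3: the term $R_2$, first bound.** We must show that $\rho\gtrsim e^{g/2}/G$. Taking $P=T^{1+\alpha}$ gives

$$\rho\ge T^{(1-\alpha)/2}=e^{(g-d)/2}.\tag{6}$$

This suffices if $d\le4$, even with $G$ replaced by $1$. Assume from now on that $d>4$, so that $\alpha>0$.

Put $s_0=1$, $s_j=\min\{t_j,T\}$ for $1\le j\le M$, and $s_{M+1}=T$. Counting the rounds $t<a'$ shows that

$$s_j\le a\ \text{ and }\ s_{j+1}\ge a'\ge2\quad\Longrightarrow\quad\Theta_P\ge a'/2\ \text{ for all }P\ge a'a^\alpha.\tag{7}$$

The weights $q_j=\alpha^{M-j}/\beta$, $0\le j\le M$, sum to one. They satisfy

$$\sum_jq_j(M-j)\log(1/\alpha)\le1.\tag{8}$$

Indeed, for $\alpha<1$ the mean of a truncated geometric law is at most $\alpha/(1-\alpha)$, and $\log(1/\alpha)\le(1-\alpha)/\alpha$.

Define new thresholds $a_0=1$ and $a_{j+1}=(4\rho/q_j)^2a_j^\alpha$. By (7), Lemma 5 and Markov's inequality, the event $\{s_j\le a_j,\ s_{j+1}>a_{j+1}\}$ has probability at most $q_j/2$. If $a_{M+1}<T$, one of these events must occur, which is impossible. So (8) gives

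$$\log T\le\log a_{M+1}=2\beta\sum_jq_j\log(4\rho/q_j)\le2\beta\log(4e\rho\beta).$$

Thus $\rho\gtrsim e^{g/2}/\beta$.

For a fixed schedule, use $a_{j+1}=(4\rho)^2a_j^\alpha$ instead. Each event is then deterministic and has probability at most $1/2$, so none occurs. This gives $\rho\ge e^{g/2}/4$, as required for the second assertion of the theorem.

**Step 4: the term $R_2$, second bound.** It remains to show that $\rho\gtrsim e^{g/2}/d$. In this step put $x_j=\log s_j$. Define a comparison sequence by

$$x_0'=0,\qquad x'_{j+1}=\alpha x'_j+g'_j,\qquad g'_j=g-3+2(M-j)\log(1/\alpha).$$

Then $x'_j\ge(g-3)\beta_j$, and (8) gives $x'_{M+1}\le\log T-\beta$. Let $j_0\le M$ be the last index with $x_{j_0}\le x'_{j_0}$. For $j_0\le j\le M$, put

$$\tilde x_j=\max\{x_j,x'_j\},\qquad g_j=x_{j+1}-\alpha\tilde x_j,\qquad y_j=x_{j+1}+\alpha\tilde x_j .$$

Telescoping gives $\sum_{j\ge j_0}\alpha^{M-j}(g_j-g'_j)=x_{M+1}-x'_{M+1}\ge\beta$. Let $J=\{j\ge j_0:\ g_j\ge g'_j\}$. Since $e^{g_j/2}\ge e^{g'_j/2}(g_j-g'_j)/2$,

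$$\sum_{j\in J}\alpha^{2(M-j)}e^{g_j/2}\ge\tfrac12\,\beta\,e^{(g-3)/2}.\tag{9}$$

For $j\in J$ we have $x_{j+1}\ge g-3>1$ and

$$\alpha(x_{j+1}-\tilde x_j)=g_j-(1-\alpha)x_{j+1}\ge d-3>1.$$

As $(x_j)$ is nondecreasing, the intervals $[y_j,y_j+1)$, $j\in J$, are disjoint. By (7), $e^{-y/2}\Theta_{e^y}\ge e^{g_j/2}/(2\sqrt e)$ for $y$ in the interval of index $j$.

Put $z_j=(g-3)(2\beta_{j+1}-1)$ for $0\le j\le M$, and $z_{M+1}=z_M+6\beta+1=2\log T-g+4$. For $j\in J$,

$$y_j\ge x'_{j+1}+\alpha x'_j\ge z_j,\qquad y_j+1=2x_{j+1}-g_j+1\le z_{M+1}.$$

Let $\omega(y)=\alpha^{2(M-j)}$ on $[z_j,z_{j+1})$. This weight is deterministic and nondecreasing on $[z_0,z_{M+1})$. Its integral is at most

$$\sum_{j<M}2g\,\alpha^{j+1}\alpha^{2(M-j)}+7\beta\le2d\beta+7\beta\le4d\beta .$$

By (9), $\int\omega(y)e^{-y/2}\Theta_{e^y}\,dy\gtrsim\beta e^{g/2}$ on every sample path. By Lemma 5, the expectation of this integral is at most $4\rho d\beta$. Hence $\rho\gtrsim e^{g/2}/d$. Together with Step 3, this gives $\mathcal R\gtrsim R_2$.

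**Step 5: the term $R_4$.** By Step 1 we may assume $M>K$ and $\bar c>0$. Draw the $c_j$ independently with density $f(x)=(2/\bar c)\sin^2(\pi x/\bar c)$ on $[0,\bar c]$. The regret averaged over this prior is at most $\mathcal R$. Let $\mathbb P$ be the resulting law for $\mu=0$.

Put $n=\lfloor M/2\rfloor$, and let $E$ be the event that the agent retrains before each of the first $n$ rounds. This event is independent of $(c_j)_{j>n}$, and outside it $t_j>j$ for all $j>n$. So $\mathcal R\ge\mathbb P(E^c)\,\bar cM/4$, and we are done if $\mathbb P(E^c)>1/12$.

Otherwise, choose an arm $k$ that is played at most $n/K$ times in expectation in the first $n$ rounds. Let $E'$ be the event that $E$ holds and $k$ is played at most $3n/(2K)$ times in those rounds. Then $\mathbb P(E')\ge1/3-1/12=1/4$.

Compare with $\mu=\Delta\mathbf e_k$, where $\Delta=\min\{1,\bar c\sqrt{K/n}/50\}$. Condition on the agent's random seed and on the standardized noise variables. Stop after round $n$, or just before a decision would violate $E'$.

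Until then, the new information in round $t$ is $c_t+\mu(i_t)-\mu(i_{t-1})$, with $\mu(i_0)=0$. Its two conditional laws differ in at most $3n/K$ rounds, each time by a shift of $\pm\Delta$. In such a round their Hellinger affinity is at least

$$1-\tfrac12\Delta^2\,\|(\sqrt f)'\|_2^2=1-\frac{\pi^2\Delta^2}{2\bar c^2}.$$

By backward induction over the rounds, the two stopped laws have affinity $A\ge1-3\pi^2n\Delta^2/(2K\bar c^2)$. Their total variation distance is at most $\sqrt{2(1-A)}<1/8$. So $E'$ has probability at least $1/8$ under $\mu=\Delta\mathbf e_k$. On $E'$ the regret is at least $n\Delta/4$. Hence $\mathcal R\ge n\Delta/32\gtrsim R_4$. □

### A.3 Proofs of Lemmas

#### A.3.1 Proof of Lemma 1

Put $g_j=x_{j+1}-\alpha x_j$, $y_j=x_{j+1}+\alpha x_j$ and $y=\log P$. If $t\le u_{j+1}$ and $t\,u_j^\alpha\le P$, then

$$t/\sqrt P\le\exp\min\{x_{j+1}-y/2,\ y/2-\alpha x_j\}=e^{g_j/2-|y-y_j|/2}.$$

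If $G<20$, then $g_j=g$ for all $j$, and $\beta_{j+1}\le2\beta_j$ for $j\ge1$. All claims follow.

Suppose $G\ge20$. Then $M+1\ge\beta\ge20\Gamma$ and $(1-\alpha)\Gamma\le1/20$. Also $g\alpha^j\ge20\Gamma$ for $j\le M$. We have

$$\sum_{j=0}^M\log(\Gamma/w_j)\le2\log(\Gamma^\Gamma/\Gamma!)\le2\Gamma .$$

Hence $0\le\gamma\le4\Gamma/\beta$ and $|\bar x_j-g\beta_j|\le4\Gamma$. It follows that $|x_j-g\beta_j|\le5\Gamma\le g/4$.

The increments of $g\beta_j$ are $g\alpha^j$, so $(x_j)$ and $(\bar x_j)$ both have increments at least $10\Gamma$. The choice of $\gamma$ gives $x_{M+1}=\log T$. For $j\ge1$ we have $x_{j+1}\le\frac94g\beta_j\le3x_j$. Since $h_{j+1}-\alpha h_j\le1+(1-\alpha)\Gamma$,

$$g_j\le g+2-2\log(\Gamma/w_j).$$

Taking $j=0$ completes the proof of (a).

For (b), note that $\max\{h_j,h_{j+1}\}\ge w_j$ and $\alpha\ge1/2$. So $y_j$ is uniform on an interval $I_j$ of length $h_{j+1}+\alpha h_j\in[w_j/2,2\Gamma]$. The left endpoints are at least $10\Gamma$ apart, so these intervals are disjoint. Therefore

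$$\mathbb E\sum_je^{g_j/2-|y-y_j|/2}\le\frac{2e^{g/2+1}}\Gamma\sum_j\int_{I_j}e^{-|y-z|/2}\,dz\le\frac{8e^{g/2+1}}\Gamma\lesssim\frac{e^{g/2}}G.\qquad\square$$

#### A.3.2 Proof of Lemma 2

The times added to complete $\tau$ are at most $M$ and satisfy $t_j=j$. The other times are distinct numbers $2^k-1\le H$, so they sum to at most $2H$. If $H=M$, then $\tau=\{1,\dots,M\}$ and there is no delay. Otherwise the delay costs at most $2\bar cH=2R$, or nothing if $\bar c=0$.

The noise of a duel is $\pm(c+\eta_{2s}-\eta_{2s-1})$ with a fair random sign. Here $c=c_j$ if $t_j=2s$, and $c=0$ if $2s\notin\tau$. Every even element of $\tau$ is at most $M$. Conditioning on the sign and using $\cosh x\le e^{x^2/2}$ proves the subgaussian claim.

For (1), the rounding gives $\ell(t)\ge\min\{u(t),H\}/3$. When $H<\infty$, the inequality $R\ge R_3$ gives $\sigma^2H^{-\alpha}\le R^2/(KT)$. Finally, if $2n_b<M$, then $M>R\ge R_4$, which forces $\bar c^2\le R^2/(KM)$. □

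#### A.3.3 Proof of Lemma 3

**Concentration.** Put $m_i=\mu(i)-\mu(a)$, and let $Z_i$ be the running sum of the noise in the duels of challenger $i$. With $\vartheta_k=(2^{-k}K/n)^{1/2}$, the process

$$W_i=\tfrac13\sum_{k\in\mathbb Z}2^{-|k|}\cosh(\vartheta_kZ_i/v)\,e^{-\vartheta_k^2N_i/2}$$

is a nonnegative supermartingale started at $1$. Let $Y_i\ge0$ be the logarithm of its maximum. Ville's inequality gives $\mathbb P(Y_i\ge y)\le e^{-y}$.

Call $i$ *regular* if $Y_i<4$. Stop each $W_i$ when it reaches $e^4$. Only one of these processes moves in each duel, so any product of them is a supermartingale. Thus any $k$ given arms are all irregular with probability at most $e^{-4k}$.

Write $x=KN_i/n$, and keep only the term $k=\lfloor\log_2x\rfloor$ of $W_i$. For this term $\vartheta_k^2N_i\in[1,2)$. Since $\psi(x)=x^{-1/2}e^{|\log x|/6}$, we obtain

$$|\widehat m_i-m_i|\le\epsilon x^{-1/2}(Y_i+4+|\log x|)\le\epsilon x^{-1/2}Y_i+6\epsilon\psi(x).$$

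This has three consequences, valid at all times after the initial duels.

- The index of any arm $i$ is at most $m_i+(Y_i+17)\epsilon\psi(x)$.
- The index of a regular arm $i$ is at least $m_i+\epsilon\psi(x)$.
- The index of arm $1$, which lies in $S$, is at least $m_1-\epsilon Y_1^4$. Indeed, it falls below $m_1$ only if $Y_1>e^{|\log x|/6}$, and then $x^{-1/2}\le Y_1^3$.

The inverse of $\psi$ is $\psi^{-1}(y)=\max\{y^{-3/2},y^{-3}\}$. So for $A\ge1$, the inequality $A\psi(x)\ge y$ implies $x\le A^3\psi^{-1}(y)$.

From now on $N_i$ denotes the final count. Put $\delta_i=\Delta_i/\epsilon$ and $k_i=|S\cap\{1,\dots,i\}|$. Sums run over arms with $\Delta_i>0$.

**A bound from the rank.** Except with probability $2^{k_i}e^{-2k_i}\le e^{-k_i}$, more than half of the first $k_i$ arms of $S$ are regular. One of these has count at most $2n/k_i$, and its mean is at least $m_i$. If $N_i\ge2$, comparing indices at the last choice of $i$ gives

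$$(Y_i+17)\,\psi\big(K(N_i-1)/n\big)\ge\psi(2K/k_i).$$

So $N_i-1\le2(Y_i+17)^3n/k_i$. Including the exceptional event, $\mathbb E(N_i-1)_+\lesssim n/k_i$.

**A bound from the gap.** Let $J$ be the first regular arm of $S$, with $J=\Delta_J=\infty$ if there is none. Put $z=\min\{\epsilon Y_1^4,\Delta_J\}$. The largest index is always at least $m_1-z$. Considering the last choice of $i$ again gives

$$\Delta_i>2z\quad\Longrightarrow\quad N_i-1\le8(Y_i+17)^3\,\frac nK\,\psi^{-1}(\delta_i).\tag{10}$$

Combining the two bounds,

$$\mathbb E\sum_{i\in S}\Delta_i(N_i-1)_+\mathbb 1\{\Delta_i>2z\}\lesssim n\epsilon\sum_{i\in S}\delta_i\min\Big\{\frac1{k_i},\frac{\psi^{-1}(\delta_i)}K\Big\}.\tag{11}$$

**The remaining arms.** Let $E_i=\{i\le J,\ \delta_i\le2Y_1^4\}$. Suppose $\Delta_i\le2z$. If $i\le J$, then $E_i$ holds. If $i>J$, then $E_J$ holds and $\Delta_i\le2\Delta_J$. So the arms with $\Delta_i\le2z$ cost at most $2n\sum_{i\in S}\Delta_i\mathbb 1_{E_i}$ in total. Moreover,

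$$\mathbb P(E_i)\le\min\{e^{-4(k_i-1)},\ C\delta_i^{-4}\}\lesssim e^{-2k_i}\min\{1,\delta_i^{-2}\}.$$

Their expected cost is therefore

$$\lesssim n\epsilon\sum_{i\in S}e^{-2k_i}\min\{\delta_i,1/\delta_i\}.\tag{12}$$

**The function $F$.** Define

$$F(\epsilon)=\sum_{i:\,\Delta_i>0}\Big[\delta_i\min\Big\{\frac1i,\frac{\psi^{-1}(\delta_i)}K\Big\}+e^{-i}\min\{\delta_i,1/\delta_i\}\Big].$$

If $\Delta_i\le\theta$, then $k_i>i/2$. So the terms of arm $i$ in (11) and (12) are at most twice its terms in $n\epsilon F(\epsilon)$. If $\Delta_i>\theta\ge\epsilon$, then $\psi^{-1}(\delta_i)/K\le1/i$, and the same is true of its term in (11). The terms of (12) with $\Delta_i>\theta$ sum to $\lesssim n\epsilon^2/\theta=Kv^2/\theta$. This proves the regret bound.

Finally, put $\delta_i^*=(i/K)^{1/3}$. The first summand of $F$ is at most

$$K^{-1/3}i^{-2/3}\min\big\{\delta_i/\delta_i^*,\ (\delta_i^*/\delta_i)^{1/2}\big\}.$$

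Summing over dyadic ranges of $\epsilon$ gives geometric series. The left side of (2) is thus $\lesssim\sum_{i\le K}(K^{-1/3}i^{-2/3}+e^{-i})\le4$. □

#### A.3.4 Proof of Lemma 4

Level $l$ has at most $K2^{-l}$ matches. The tournament therefore uses at most $\sum_lK2^{-l}((3/2)^l+1)=6K$ duels, and the final sweep uses at most $K$.

At level $l$, the best remaining mean drops by at most the absolute average noise in the match of a best remaining arm. This has expectation at most $v(2/3)^{l/2}$. So the winner $a$ has $\mathbb E\Delta_a\lesssim v$.

Let $\zeta_i$ be the noise in the final duel of arm $i$. A retained arm has $\Delta_i\le\Delta_a+\sqrt v+|\zeta_i|$, which gives the bound on $\mathbb E\sum_{i\in S}\Delta_i$.

An arm with $\Delta_i\le\sqrt v/2$ is dropped only if $\zeta_i<-\sqrt v/2$. Given the past, this has probability at most $p=e^{-1/(8v)}$. For such $i$, at least half of the arms $1,\dots,i$ are dropped with probability at most $2^ip^{i/2}$. If $4\sqrt p\le1$, these probabilities sum to at most $4\sqrt p$. Otherwise the claim is trivial. □

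#### A.3.5 Proof of Lemma 5

Take $\rho=C\mathcal R/(\sigma\sqrt K)$ with $C$ large. Since $\mathcal R\ge K/6$ and $\sigma\le1$, we have $\rho\ge2\sqrt K$. As $\Theta_P\le P$, the claim holds for $P\le4K$.

For $P>4K$, put $\Delta=\sigma\sqrt{K/P}<1/2$ and $\Theta=\Theta_P\ge1$. We must show that $\Delta\,\mathbb E_0\Theta\lesssim\mathcal R$.

Include the agent's random seed in the initial $\sigma$-field. Then $t\,\ell(t)^\alpha$ is increasing and predictable, so $\Theta$ is a stopping time. Let $p_k$ be the fraction of the first $\Theta$ rounds spent on arm $k$. On these rounds, shifting the means by a vector $\nu$ has likelihood ratio

$$\Lambda_\nu=\exp\sum_k\big(\nu_kS_k-\nu_k^2I_k/2\big).$$

Here $I_k$ is the total inverse variance of the observations of arm $k$, and $S_k$ is the sum of their centered values weighted by inverse variance. Since $\Theta\,\ell(\Theta)^\alpha\le P$, we have $\Delta^2I_k\le Kp_k$.

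*Case $K\ge3$.* The $\lceil K/2\rceil$ least played arms have $p_k\le\min\{2/K,1/2\}$. At least one sixth of all pairs $\{k,l\}$ consist of two such arms. For such a pair, let $\nu=\Delta(\mathbf e_k-\mathbf e_l)$. Then $\Lambda_\nu+\Lambda_{-\nu}\ge2e^{-2}$, because $\cosh\ge1$. Under either shift, the first $\Theta$ rounds have regret at least $\Delta\Theta/2$. Averaging over all ordered pairs gives

$$\mathcal R\ge\frac{\Delta\,\mathbb E_0\Theta}{12e^2}.$$

*Case $K=2$.* It suffices to bound $\Delta\,\mathbb E_0[\Theta;\ p_k\le1/2]$ for each $k$. Work on the event $p_k\le1/2$, and put $z=-\Delta S_k$.

If $z\le3$, the shift $\Delta\mathbf e_k$ has likelihood ratio at least $e^{-4}$ and regret at least $\Delta\Theta/2$. This part contributes at most $2e^4\mathcal R$.

If $z>3$, then $p_k>0$. Split this part into the events $E_m$ on which $\lfloor1/p_k\rfloor=m$. On $E_m$ we have $mp_k\in[1/2,1]$. The shift $-m\Delta\mathbf e_k$ then has likelihood ratio at least $e^{3m-m^2p_k}\ge e^{2m}$, and regret at least $m\Delta p_k\Theta\ge\Delta\Theta/2$.

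- If $m\Delta\le1/2$, the shifted instance is admissible. So $\Delta\,\mathbb E_0[\Theta;E_m]\le2e^{-2m}\mathcal R$.
- If $m\Delta>1/2$, the likelihood ratio still has mean one, so $\mathbb P_0(E_m)\le e^{-2m}$. Also $\Delta\Theta\le\Delta P\le2/\Delta\le4m$.

Summing over $m$ and using $\mathcal R\ge1/3$ completes the proof. □

## B BIB-DB Model

### B.1 Proof of Theorem 3

If there is no phase, then $T=K$ and the claim is trivial. Otherwise, condition on the past at the start of a complete phase $b$. The plays and retrainings of the phase are then fixed. With $k$ active arms, each is played at least $n_b/(2k)$ times. The average noise of an arm therefore has variance proxy at most $2\phi^2K/n_b\le2D^2/n_b^2$. We now bound the variance proxy of its average bias.

Suppose $M<B$. Let $j\le M$ be the largest index with $\lambda^{\kappa_j}\le n_b$. Throughout the phase the bias is the one drawn at some time $\ell\ge\lambda^{\kappa_j}$, and $n_b\le\lambda^{\kappa_{j+1}}\le\lambda\ell^{\alpha/2}$. The schedule is deterministic, so each coordinate of this bias has unconditional variance proxy at most $\sigma^2\lambda^2/n_b^2\le BD^2/n_b^2$.

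Suppose $M\ge B$. All biases of the phase are drawn within it. Between consecutive retrainings an arm is played at most $n_b/(mk)+2$ times. So each bias has weight at most $2/m+4K/n_b$ in the arm's average, and the weights sum to one. The variance proxy is therefore at most

$$\sigma^2n_b^{-\alpha}\Big(\frac2m+\frac{4K}{n_b}\Big)\le\frac{8BD^2}{n_b^2},$$

where we used $m\ge M/(2B)$ and $T^{1-\alpha/2}\le\lambda$.

Take a union bound over arms and phases. With probability at least $1-1/T$, every average in every complete phase $b$ is within $C_0D\log T/n_b$ of the true mean. On this event the best arm is never removed, and the survivors of phase $b$ have gap at most $4C_0D\log T/n_b$.

The first $2K$ rounds cost at most $2K$. Each later phase costs at most $8C_0D\log T$. Summing over the $B$ phases proves the high-probability bound. The failure event adds at most $1$ to the expectation. □

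### B.2 Proof of Theorem 4

Let $\mathcal R$ be the worst-case expected regret of the policy. With zero biases, Theorem 2 for $\alpha=0$, $\bar c=0$ and noise level $\phi$ gives $\mathcal R\gtrsim K+\phi\sqrt{KT}$. Its first step also gives $\mathcal R\ge1/3$.

For the other terms, take $\varepsilon_t=0$ and independent Gaussian biases of variance $\sigma^2t_j^{-\alpha}$. This environment can be simulated in BIB-IA with $\bar c=0$: between retrainings, replay the first observation of each arm. So Lemma 5 and (6) give $\mathcal R\gtrsim\sigma\sqrt{KT^{1-\alpha}}$.

It remains to prove that $\mathcal R\gtrsim\sigma\lambda/\sqrt M$. Define $s_j$ as in Appendix A.2, and let $\mathbb P$ be the law under $\mu=0$. Fix $j$, $a\ge1$ and $2\le a'\le T$. Put $E=\{s_j\le a,\ s_{j+1}\ge a'\}$ and $n=\lceil a'\rceil-1\ge a'/2$.

Let $E_k$ be the event that $\ell(n)\le a$ and arm $k$ is played at most $n/2$ times in the first $n$ rounds. Then $E\subseteq E_1\cup E_2$.

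Let $\mathbb P_k$ be the law under $\mu=\Delta\mathbf e_k$, where $\Delta=\sigma a^{-\alpha/2}/\sqrt{M+1}\le1$. Stop after round $n$, or just before $\ell(t)$ exceeds $a$. By then arm $k$ has revealed at most $M+1$ Gaussian values, whose total inverse variance $I$ satisfies $\Delta^2I\le1$. The likelihood ratio has the form $\Lambda=e^{\Delta S-\Delta^2I/2}$, and

$$\mathbb E[1/\Lambda]\le e\cdot\mathbb E\,e^{-\Delta S-\Delta^2I/2}=e.$$

By the Cauchy–Schwarz inequality, $\mathbb P(E_k)^2\le e\,\mathbb P_k(E_k)\le2e\mathcal R/(n\Delta)$. Hence

$$\mathbb P(E)^2\le\frac{\rho\,a^{\alpha/2}}{a'},\qquad\rho=\frac{16e\,\mathcal R\sqrt{M+1}}\sigma\ge1 .$$

This also holds for $a'>T$, since $E$ is then empty.

Set $a_0=1$ and $a_{j+1}=4^{M-j+1}\rho\,a_j^{\alpha/2}$. The event $\{s_j\le a_j,\ s_{j+1}>a_{j+1}\}$ has probability at most $2^{-(M-j+1)}$, and these bounds sum to less than one. One of these events must occur if $a_{M+1}<T$. Therefore

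$$\log T\le\log a_{M+1}\le\kappa\log\rho+\log4\sum_{k\ge0}(k+1)2^{-k}=\kappa\log\rho+\log256 .$$

Since $\kappa\ge1$, this gives $\rho\ge\lambda/256$, and so $\mathcal R\gtrsim\sigma\lambda/\sqrt M$. □
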